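# Learning from *N*-Tuple Data with Approximately *M* Positive Instances: Bias Removal and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In NTMP learning, a binary classifier is trained from an unlabeled pool and from $n$-tuples that each contain $m$ positives. When the counts may be wrong by up to $k$, the existing guarantee has a bias of order $k/n$ that does not decrease with the sample size. We determine how far this guarantee can be improved. The bias can be removed, even for adversarial count errors and arbitrarily overlapping classes, but the sample cost is very large. For fixed $k\ge1$, a fixed prior $\pi\ne1/2$ separated from the tuple proportions, and a large enough pool, the minimax excess risk from $n_T$ tuples is of order
$$\min\Big\{1,\sqrt{\frac{d}{n\,n_T}}\Big\}+\min\Big\{\frac1n,\ n_T^{-1/(2k+2)}\Big\}.$$
This holds for every class of VC dimension $d\ge2$ that contains the constant classifiers. The best achievable error therefore stays at order $1/n$ from $n_T\asymp dn$ until $n_T\asymp n^{2k+2}$, and only then falls again. We also give the rate for growing $k$ and for $\pi\to1/2$, with no logarithmic gap. The upper bound uses unbiased statistics of up to $2k+2$ instances per tuple. The lower bound uses an explicit pair of models that agree on any $2k+1$ instances.

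## 1. Introduction

Counting the positives in a group is often cheaper than labeling its members. Zhang, Li, Hua and Yang [1] formalized one such setting, in which every training tuple has $n$ instances and exactly $m$ positives (NTMP). They flatten the tuples into a sample with positive rate $\alpha=m/n$ and pair it with an unlabeled pool of known prior $\pi\ne\alpha$. This gives an unbiased risk estimator (URE) with a square-root convergence rate.

Counts can be wrong, and [1] examines this in two ways. Its count-misspecification theorem bounds the excess risk of the plug-in rule by $4B\eta^{-2}\,\mathbb E|\hat\alpha-\alpha|$, where $B$ bounds the loss and $\eta$ separates the tuple rates from $\pi$. Its experiments perturb the count of each tuple by $\pm1$. For errors of size $k$, the bound is of order $k/n$ even with infinite data. This raises a question: is the bias a property of the estimator, or of the data?

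We answer it for counts that vary arbitrarily within a known window $[m-k,m+k]$. The answer depends on the number of tuples. Over a long range of sample sizes, no learner improves on the order of the plug-in bound. Beyond that range, the dependence among instances of one tuple determines the correct decision threshold.

**Our contributions**

- **A consistent learner under count errors.** It uses two weighted empirical risk minimizations and a two-parameter search. It needs no model for the errors and no assumption on the class-conditionals (Theorem 4).
- **A hard example.** We construct two models with different Bayes classifiers, the same pool distribution, and the same joint law for any $2k+1$ positions of a tuple. We also bound the divergence between their full tuple laws (Theorem 5).
- **The minimax rate.** The upper and lower bounds match simultaneously in the tuple length, window width, number of tuples, VC dimension, confidence and class imbalance (Theorem 6 and Corollary 7).

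Sec. 2 gives notation and related work. Sec. 3 presents the model, the learner and the bounds. Sec. 4 concludes. The longer proofs are in Appendices A and B.

## 2. Preliminaries

### 2.1. Supervised Learning

Let $P_+$ and $P_-$ be the class-conditional distributions on $\mathcal X$, and let $\pi$ be the known positive prior. Put
$$P_U=\pi P_++(1-\pi)P_-,\qquad \Delta=P_+-P_-,\qquad \beta=|1-2\pi|.$$
By exchanging the labels if necessary, we take $\pi\le1/2$. We identify a classifier with the set $A$ on which it predicts $+1$. Its 0–1 risk is
$$\mathcal R(A)=\pi P_+(A^c)+(1-\pi)P_-(A)=\pi-2\pi(1-\pi)\big[\Delta(A)-\tau P_U(A)\big],\tag{2.1}$$
where $\tau=\beta/(2\pi(1-\pi))$. The excess risk of $A$ over a class $\mathcal G$ is $\mathcal R(A)-\inf_{\mathcal G}\mathcal R$.

### 2.2. Related Work

**UU learning.** Two unlabeled samples with distinct known priors determine the risk [2]. If the priors are unknown, the balanced error can still be minimized [3]. This is why count errors will cost nothing at $\beta=0$. The class-conditionals themselves can be recovered from two unknown mixtures under mutual irreducibility, by taking the most separated pair consistent with the data [4]. We borrow that principle. In our setting, the count window takes the place of irreducibility.

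**Learning from Label Proportions (LLP).** The guarantees in [5, 6] use correctly observed bag counts. Ma et al. [7] train by matching higher factorial moments computed from the observed counts. Oliveira and Saporito [8] prove square-root minimax rates for estimating class-conditional probabilities from bags with known counts. They also note that nonlinear statistics carry information absent from bag means. We know of no earlier minimax rate for counts that are only known to lie in an interval.

**Mixtures and moment methods.** Grouped observations identify nonparametric mixtures when each group comes from a single component [9]. Our tuples always contain both components. Our calibration step is analogous to Lindsay's estimator of the common variance in a normal mixture [10], which deconvolves until a moment constraint fails. The parity effect in our polynomials is Gale's evenness condition [11]. Lower bounds by moment matching are standard; see [12]. Our divergence bound uses the orthogonality of elementary symmetric polynomials, as in the work of Han and Niles-Weed on permutation mixtures [13].

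**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $n,\ n_T,\ n_U$ | Tuple length, number of tuples, pool size |
| $W=\{m_0,\dots,m_1\}$ | Window of possible counts |
| $w=m_1-m_0+1$ | Number of possible counts |
| $D=2\lceil w/2\rceil$ | Critical order; $D=2k+2$ for the window $m\pm k$ |
| $\gamma$ | Distance from $\pi$ to $[m_0/n,\,m_1/n]$ |
| $L=\log(1/\delta)$ | Confidence parameter, with $0<\delta\le1/16$ |
| $\mathsf e_i$ | Elementary symmetric polynomial of degree $i$ |

## 3. Risk Minimization with Approximate Counts

### 3.1. Data Generation

As in [1], a tuple with $K$ positives has law
$$Q_K=\mathrm{Sym}\big(P_+^{\otimes K}\otimes P_-^{\otimes(n-K)}\big),$$
where $\mathrm{Sym}$ averages over permutations of the positions. The learner receives independent tuples with laws $Q_{K_1},\dots,Q_{K_{n_T}}$, and an independent pool of $n_U$ draws from $P_U$. The counts form an **arbitrary unknown sequence** in $W$, fixed before the instances are drawn. Guarantees for all such sequences also cover random counts.

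We make two assumptions.

- **(A1)** For a fixed $\kappa>0$, we have $\kappa\le\pi\le1-\kappa$, $\ \kappa n\le m_0<m_1\le(1-\kappa)n$, and $\gamma\ge\kappa$.
- **(A2)** The class $\mathcal G$ has VC dimension $2\le d<\infty$, contains $\emptyset$ and $\mathcal X$, and satisfies the usual measurability conditions.

The condition on $\gamma$ is the separation condition in the count-misspecification theorem of [1]. Assumption (A1) implies $2\le w\le D\le n$. Throughout, $c,C,c_0,C_0,\dots$ are positive constants that depend **only on $\kappa$**.

The following observation explains why consistency is possible.

**Lemma 1 (Identification without the counts).** *Let $\nu$ be an unknown distribution on $\{1,\dots,n-1\}$. Then $\sum_K\nu_KQ_K$ determines the unordered pair $\{P_+,P_-\}$.*

*Proof.* Suppose that $(P'_+,P'_-,\nu')$ gives the same law. For every bounded $f$, taking the expectation of $\prod_jf(X_j)$ gives
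$$\sum_K\nu_K(P_+f)^K(P_-f)^{n-K}=\sum_K\nu'_K(P'_+f)^K(P'_-f)^{n-K}.$$
Suppose $P_+$ is not on the segment $[P'_+,P'_-]$. Finite-dimensional separation, followed by subtracting a constant, gives $f$ with $P_+f=0$ and $P'_\pm f>0$. The left side is then zero and the right side is positive, a contradiction. The same argument applies to $P_-$, and with the two models exchanged. So the two segments coincide. ∎

### 3.2. Unbiased Window Statistics

For an integer $0\le s\le w/8$, put $r=D-2s$ and define
$$p_s(x)=(x-m_0)(x-m_1)\,q_s(x),\qquad q_s(x)=\binom{x-m_0-s-1}{r-2}+\binom{m_1-s-1-x}{r-2}.$$
The binomial coefficients are polynomials in $x$. Since $r-2$ is even, $q_s$ is nonnegative on the integers. It vanishes on the integers in $[m_0+s+1,\,m_1-s-1]$ and is at least $1$ on all other integers. Hence $p_s$ has degree $r$, is nonpositive on $W$, and is positive on $\mathbb Z\setminus W$.

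With $\nabla$ the forward difference, let
$$H_s(z)=\sum_{i=0}^r(\nabla^ip_s)(0)\,\mathsf e_i(z),\qquad z\in\mathbb R^n.$$
By Newton's formula, this multilinear polynomial equals $p_s(\sum_jz_j)$ on $\{0,1\}^n$.

Fix a set $A$ with $a=P_+(A)>b=P_-(A)$. A guess $(a',b')$ for $(a,b)$ turns a tuple $(X_1,\dots,X_n)$ into surrogate labels
$$z_j=\frac{\mathbf 1_A(X_j)-b'}{a'-b'}.\tag{3.1}$$

**Lemma 2 (Unbiased representation).** *Let $b'\le b<a\le a'$, and put $\varphi_\downarrow=\frac{a'-a}{a'-b'}$ and $\varphi_\uparrow=\frac{b-b'}{a'-b'}$. For a tuple with $K$ positives,*
$$\mathbb E\,H_s(z)=\mathbb E\,p_s(\widetilde K),\qquad \widetilde K=K-\mathrm{Bin}(K,\varphi_\downarrow)+\mathrm{Bin}(n-K,\varphi_\uparrow),\tag{3.2}$$
*where the two binomials are independent.*

*Proof.* Given the labels, the $z_j$ are independent. Their means are $1-\varphi_\downarrow$ at positives and $\varphi_\uparrow$ at negatives. By multilinearity, they can be replaced by independent Bernoulli variables with these means. ∎

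At the true $(a,b)$, the mean in (3.2) is nonpositive for every $K\in W$. A guess that exaggerates the separation acts as label noise and pushes some mass out of the window. The next lemma quantifies this effect.

**Lemma 3 (Exaggerated separation is detectable).** *Let $K\in W$ and $0<\theta<1$, with $(1-\theta)^{-1}\le1+3w/(\kappa n)$ and $\varphi_\downarrow,\varphi_\uparrow\in[\kappa\theta/2,\theta]$. Put $\ell=n\theta$. For a suitable constant $C_2$, the integer $s=\lfloor\ell/C_2\rfloor$ satisfies $s\le w/8$ and*
$$\mathbb E\,p_s(\widetilde K)\ge(c\ell/w)^{(D-2s)/2}.$$

The proof is in Appendix A.1.

### 3.3. Training Algorithm

Let
$$\varepsilon=C_0\sqrt{\frac{d+L}{\min\{nn_T,\,n_U\}}}.$$
Let $\widehat P_T$ be the empirical distribution of the instances in the first $\lceil n_T/2\rceil$ tuples, and let $\bar\alpha$ be their unknown positive rate. The sign of $\bar\alpha-\pi$ is known from (A1). The contrast
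$$\widehat\Gamma=\operatorname{sign}(\bar\alpha-\pi)\,(\widehat P_T-\widehat P_U)$$
has mean $g\Delta$, where $g=|\bar\alpha-\pi|$ lies in $I=[\gamma,\ \gamma+(w-1)/n]$. By (2.1), only the scalar $g$ is missing. The plug-in URE uses its nominal value. We estimate it instead.

1. **Probe set.** Choose $A_0\in\mathcal G$ maximizing $\widehat\Gamma(A)-\frac{\kappa\tau}2\widehat P_U(A)$.

2. **Calibration.** Divide the remaining tuples into $\lceil16L\rceil$ blocks of the largest possible equal size $n_0$. A *candidate* is a pair $0\le b'<a'\le1$ such that
$$|\pi a'+(1-\pi)b'-\widehat P_U(A_0)|\le\varepsilon,\qquad \gamma(a'-b')\le\widehat\Gamma(A_0)+\varepsilon.\tag{3.3}$$
Form (3.1) with $A=A_0$. *Accept* the candidate if, for each integer $0\le s\le w/8$, the block average of $H_s(z)$ is at most
$$t_s=\frac1{\sqrt{n_0}}\Big(\frac{C_1\,n\,a'}{r\,(a'-b')^2}\Big)^{r/2},\qquad r=D-2s,\tag{3.4}$$
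in more than half of the blocks. Let $\widehat\Delta$ be the supremum of $a'-b'$ over accepted candidates. Let $\hat g$ be the point of $I$ nearest to $\widehat\Gamma(A_0)/\widehat\Delta$. If $n_0=0$ or no candidate is accepted, put $\hat g=\gamma$.

3. **Training.** Return $\widehat A\in\mathcal G$ maximizing $\widehat\Gamma(A)-\hat g\,\tau\,\widehat P_U(A)$.

### 3.4. Theoretical Analysis

The cost of count errors is the quantity
$$\boxed{\ \mathcal E=\max_{0\le s<D/2}\ \min\Big\{\frac{\beta(s+1)}n,\ \ \frac1\beta\Big(\frac L{n_T}\Big)^{1/(D-2s)}\Big\}\ }\tag{3.5}$$
where $s$ ranges over integers. We set $\mathcal E=0$ when $\beta=0$.

**Theorem 4 (Generalization bound under count errors).** *Assume (A1) and (A2), and take $C_0,C_1$ large enough. For all $P_+,P_-$ and all count sequences in $W$, with probability at least $1-\delta$,*
$$\mathcal R(\widehat A)-\inf_{\mathcal G}\mathcal R\ \le\ C\left(\sqrt{\frac{d+L}{\min\{nn_T,\,n_U\}}}+\mathcal E\right).$$

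The proof is in Appendices A.2 and A.3.

**Remarks.** (i) The bound tends to zero as $n_T,n_U\to\infty$, so no bias remains. (ii) The term $\mathcal E$ does not involve $d$, because calibration uses only one set. (iii) The pool enters only through the square-root term.

### 3.5. Lower Bounds under Count Misspecification

For $0<\theta<1$, define
$$P'_\pm=(1-\theta)P_\pm+\theta P_U.\tag{3.6}$$
This pair has the same pool distribution as $(P_+,P_-)$, and $P'_+-P'_-=(1-\theta)\Delta$. Write $Q'_K$ for its tuple laws. Suitable count errors hide the change almost completely.

**Theorem 5 (Nearly indistinguishable models).** *Assume (A1). Let $0\le s\le w/8$ be an integer, and put $r=D-2s$, $\ell=c_0(s+1)$ and $\theta=\ell/n$, with $c_0$ small enough. There are distributions $\nu,\nu'$ on $W$ such that, for every $P_+,P_-$, the laws*
$$Q=\sum_K\nu_KQ_K,\qquad Q'=\sum_K\nu'_KQ'_K$$
*have the following properties.*

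*(i) Any $r-1$ positions have the same joint law under $Q$ and $Q'$.*

*(ii) If $\chi^2(P_+\|P_-)$ and $\chi^2(P_-\|P_+)$ are at most $\rho$, then $\chi^2(Q\|Q')\le(C\ell\rho/n)^r$.*

The proof is in Appendices B.1 and B.2. It views $Q'$ as a mixture of the $Q_K$ with a noisy count. Lagrange interpolation then moves the mass that left $W$ back inside, while preserving moments.

Let $\mathfrak M$ be the minimax excess risk. It is the infimum of all $t$ for which some learner has excess risk at most $t$ with probability at least $1-\delta$, for all $P_\pm$ and all count sequences in $W$. Learners may be randomized and may output sets outside $\mathcal G$.

**Theorem 6 (Minimax lower bound).** *Assume (A1) and (A2). Even if the learner is given $P_U$ exactly,*
$$\mathfrak M\ \ge\ c\left(\min\Big\{1,\sqrt{\frac{d+L}{nn_T}}\Big\}+\mathcal E\right).$$

The proof is in Appendix B.3. Together, Theorems 4 and 6 give the rate.

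**Corollary 7 (Minimax rate).** *Assume (A1), (A2) and $n_U\ge nn_T$. Then*
$$\mathfrak M\ \asymp\ \min\Big\{1,\sqrt{\frac{d+L}{nn_T}}\Big\}+\mathcal E,$$
*with constants depending only on $\kappa$.*

**Takeaways.** Fix $\beta>0$ and $\delta$, and consider the window $m\pm k$.

(i) *Fixed $k$.* The $s=0$ term of (3.5) is within a factor $k+1$ of the maximum. Thus $\mathcal E\asymp\min\{1/n,\ n_T^{-1/(2k+2)}\}$. For errors of $\pm1$, the plateau lasts until $n_T\asymp n^4$, and the rate afterwards is $n_T^{-1/4}$.

(ii) *Growing $k$.* Taking $s=\lfloor D/4\rfloor$ gives $\mathcal E\ge\beta w/(4n)$ whenever $n_T\le L(n/w)^{k+1}$. The order $k/n$ in [1] is therefore optimal throughout this range. If $k$ is proportional to $n$, the range is exponential in $n$.

(iii) *High-order statistics are necessary.* Apply Theorem 5(i) with $s=0$ to the pair in Appendix B.3. The two models have different Bayes classifiers. Yet they give the same expectation to every statistic of at most $2k+1$ instances of a tuple. No modification of the flattened URE can distinguish them at the population level.

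## 4. Conclusion

With counts that are wrong by at most $k$, NTMP data still determine the best classifier. The count-misspecification bias in [1] can be removed, and (3.5) gives the price up to constant factors. For fixed $k$, improving on the order of that bias requires more than order $n^{2k+2}$ tuples.

**Limitations and future work.** (i) We do not track the dependence on $\kappa$, so we do not cover $\gamma\to0$ or windows containing $0$ or $n$. (ii) The window must be known and must hold for every tuple. (iii) The lower bound uses counts that vary between tuples. A single unknown count shared by all tuples may be easier. (iv) We do not claim that the dependence on $n_U$ is optimal for small pools. (v) The results concern the 0–1 loss and sample size. Steps 1 and 3 of the learner require weighted empirical risk minimization over $\mathcal G$, and we report no experiments.

## Appendix A. Proof of the Upper Bound

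Since $s\le w/8$, we have $3D/4\le r\le D$. A factor $C^D$ can therefore be absorbed into a constant raised to the power $r/2$. We do this in both appendices.

### A.1. Proof of Lemma 3

The hypothesis on $\theta$ gives
$$\ell\le3w/\kappa,\qquad(1-\theta)^{-1}\le C,\qquad(1-\theta)^n\ge e^{-3w/\kappa}.$$
Let $\lambda_x=\mathbb P(\widetilde K=x)$.

**A ratio bound.** Put $o_\downarrow=\varphi_\downarrow/(1-\varphi_\downarrow)$ and $o_\uparrow=\varphi_\uparrow/(1-\varphi_\uparrow)$. Both lie in $[c\theta,C\theta]$. The generating function $F(z)=\sum_x\lambda_xz^x$ is proportional to $(o_\downarrow+z)^K(1+o_\uparrow z)^{n-K}$. Hence
$$(o_\downarrow+z)(1+o_\uparrow z)F'(z)=\big[K(1+o_\uparrow z)+(n-K)o_\uparrow(o_\downarrow+z)\big]F(z).$$
Comparing coefficients of $z^x$ gives
$$o_\uparrow(n-x+1)\lambda_{x-1}=o_\downarrow(x+1)\lambda_{x+1}+\big[x-K+o_\downarrow o_\uparrow(x-n+K)\big]\lambda_x.$$

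Let $m_0<x\le m_1+1$. The sequence $\lambda$ is log-concave, since it is a convolution of two binomial laws. If $\lambda_x\le\lambda_{x-1}$, then also $\lambda_{x+1}\le\lambda_x$, and the identity yields
$$c\ell\,\lambda_{x-1}\le C(\ell+w)\lambda_x\le Cw\,\lambda_x.$$
Choose $c_1$ small enough that $c_1\ell/w\le1$. Whether or not $\lambda_x\le\lambda_{x-1}$, we obtain
$$\lambda_x\ge(c_1\ell/w)\,\lambda_{x-1}\qquad(m_0<x\le m_1+1).\tag{A.1}$$
Exchanging the labels gives the same bound for downward steps, as far as $m_0-1$.

One of $m_0-1$ and $m_1+1$ is within distance $D/2$ of $K$. Also $\lambda_K\ge(1-\theta)^n$. Therefore
$$\lambda_{m_0-1}+\lambda_{m_1+1}\ge e^{-3w/\kappa}(c_1\ell/w)^{D/2}.\tag{A.2}$$

**The mean of $p_s$.** Take $C_2=\max\{24/\kappa,\,32/c_1\}$, so that $s\le w/8$. If $s=0$, then $p_0$ vanishes on $W$ and is at least $1$ on the other integers. The claim follows from (A.2).

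Let $s\ge1$. Then $r-2\ge w/2$ and $\ell\ge C_2s$, so
$$\frac{c_1\ell}w\cdot\frac{r-2}{s+1}\ge8.\tag{A.3}$$
Write $x=m_1-s-1+y$ with $y\ge1$. Then
$$q_s(x)=\binom{w-2s-3+y}{r-2}+\binom{r-3+y}{r-2}.$$
Increasing $y$ by one multiplies each nonzero summand by at least $(r-2)/y$. By (A.1) and (A.3), the product $\lambda_xq_s(x)$ grows by a factor of at least $8$ at every step from $m_1-s$ to $m_1+1$.

The factor $|(x-m_0)(x-m_1)|$ is at most $iw$ at $x=m_1-i$, and it equals $w$ at $x=m_1+1$. Thus
$$\sum_{i=1}^s\lambda_{m_1-i}\,|p_s(m_1-i)|\le\lambda_{m_1+1}\,p_s(m_1+1)\sum_{i\ge1}i\,8^{-i-1}\le\tfrac12\lambda_{m_1+1}\,p_s(m_1+1).$$
The same holds at the lower end, because $p_s$ is symmetric about the midpoint of $W$. These are the only negative terms of $\mathbb E\,p_s(\widetilde K)$.

Finally, $p_s(m_1+1)=p_s(m_0-1)\ge\big(\frac{r-2}{s+1}\big)^{s+1}$. By (A.2) and (A.3),
$$\mathbb E\,p_s(\widetilde K)\ge\tfrac12e^{-3w/\kappa}(c_1\ell/w)^{D/2-s-1}\ge(c\ell/w)^{r/2}.\qquad∎$$

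### A.2. Accuracy of the Calibration Step

We use the VC inequality: for $N$ i.i.d. draws from $P$, with probability at least $1-\delta'$,
$$\sup_{A\in\mathcal G}|\widehat P(A)-P(A)|\le C\sqrt{(d+\log(1/\delta'))/N}.$$
This is [14, Theorem 8.3.23] combined with the bounded-differences inequality. Apply it to the pool. Also apply it, given the labels, to the positives and to the negatives in the first half of the tuples. For $C_0$ large, with probability at least $1-\delta/2$,
$$\sup_{\mathcal G}|\widehat P_U-P_U|\le\varepsilon,\qquad\sup_{\mathcal G}|\widehat\Gamma-g\Delta|\le\varepsilon.\tag{A.4}$$

Condition on the pool and the first half, and assume (A.4). This fixes $A_0$. Put $a=P_+(A_0)$, $b=P_-(A_0)$ and $\Delta_0=a-b$.

**Lemma A.1 (Calibration error).** *Suppose $n_0\ge1$ and $\Delta_0>n\varepsilon/w$. With probability at least $1-\delta/2$, the pair $(a,b)$ is accepted and*
$$0\le\widehat\Delta-\Delta_0\le C\varepsilon+C\max_{0\le s\le w/8}\min\Big\{\frac{(s+1)\Delta_0}n,\ \frac a{\Delta_0}\,n_0^{-1/(D-2s)}\Big\}.$$

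*Proof.* **Geometry of the candidates.** By (A.4), $(a,b)$ is a candidate. For any candidate, write $\Delta'=a'-b'$. The second condition in (3.3) gives
$$\gamma\Delta'\le g\Delta_0+2\varepsilon\le(\gamma+3w/n)\Delta_0.$$
Hence
$$\Delta'/\Delta_0\le1+3w/(\kappa n).\tag{A.5}$$

Put $E=\Delta'-\Delta_0=(a'-a)+(b-b')$. The first condition in (3.3) gives $|\pi(a'-a)-(1-\pi)(b-b')|\le2\varepsilon$. Equivalently,
$$|a'-a-(1-\pi)E|\le2\varepsilon,\qquad|b-b'-\pi E|\le2\varepsilon.$$
Call the candidate *wide* if $E\ge4\varepsilon/\kappa$. For a wide candidate, $a'-a$ and $b-b'$ are both at least $\kappa E/2$. Lemma 2 then applies, and so does Lemma 3 with $\theta=E/\Delta'$.

**Uniform control of the noise.** Condition on the labels of the remaining tuples. Within a tuple, let $\xi_j=\mathbf 1_{A_0}(X_j)-\mathbb E\mathbf 1_{A_0}(X_j)$. These variables are independent and centered, with variance at most $a$.

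Consider the true pair or any wide candidate, and let $\zeta=\mathbb Ez\in[0,1]^n$. By multilinearity,
$$H_s(z)-H_s(\zeta)=\sum_{1\le|S|\le r}\partial_SH_s(\zeta)\,(\Delta')^{-|S|}\prod_{j\in S}\xi_j.\tag{A.6}$$
With independent $Y_j\sim\mathrm{Bernoulli}(\zeta_j)$, the coefficients are
$$\partial_SH_s(\zeta)=\mathbb E\,(\nabla^{|S|}p_s)\Big(\sum_{j\notin S}Y_j\Big).$$

For integers $x$, the definition of $p_s$ gives $|p_s(x)|\le C^{D+|x-m_0|}$. Let $N_f$ be the number of $Y_j$ that differ from the true labels. The difference above has coefficients of total absolute value at most $2^D$. It evaluates $p_s$ within distance $2D+N_f$ of $m_0$. Each label changes with probability at most $3w/(\kappa n)$, so $\mathbb E\,C^{N_f}\le e^{3Cw/\kappa}$. After enlarging $C$, we get
$$|\partial_SH_s(\zeta)|\le C^D.\tag{A.7}$$
For a given candidate and $s$, this coefficient depends only on the count $K$ and on the numbers $i,i'$ of positives and negatives in $S$.

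Fix a block. For $K\in W$ and $1\le i+i'\le D$, let $Z_{K,i,i'}$ be $n_0^{-1}$ times the sum of $\prod_{j\in S}\xi_j$. The sum runs over the tuples of count $K$ in the block and over their subsets $S$ of type $(i,i')$. Distinct terms are orthogonal, so
$$\mathbb E\,Z_{K,i,i'}^2\le\binom n{i+i'}\frac{a^{i+i'}}{n_0}.$$
There are at most $D(D+1)^2$ such triples. Call the block *good* if every $Z_{K,i,i'}^2$ is at most $4D(D+1)^2$ times this bound. This event does not depend on the candidate.

By Markov's inequality, each block is good with probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks are good, except with probability $e^{-\lceil16L\rceil/8}\le\delta/2$. Assume that this holds.

We have $a\le a'$ and $a'/(\Delta')^2\ge1$. Also $\binom nu\le(en/r)^r$ for $u\le r$. By (A.7), on a good block the average of (A.6) has absolute value at most
$$\frac{C^D}{\sqrt{n_0}}\Big(\frac{e\,n\,a'}{r(\Delta')^2}\Big)^{r/2}\le t_s,$$
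provided $C_1$ is large. This holds simultaneously for all $s$, for the true pair, and for all wide candidates.

**Conclusion.** At the true pair, $H_s(\zeta)=p_s(K)\le0$. So the true pair is accepted, and $\widehat\Delta\ge\Delta_0$.

Now let a wide candidate be accepted. Take $\ell=nE/\Delta'$ and $s=\lfloor\ell/C_2\rfloor$. The candidate passes test $s$ on at least one good block. Lemmas 2 and 3, applied to each tuple of that block, give $(c\ell/w)^{r/2}\le2t_s$. Rearranging,
$$E\le C\,\frac{a'}{\Delta'}\,n_0^{-1/r}\le C\,\frac a{\Delta_0}\,n_0^{-1/r}.$$
The last step uses $a'/\Delta'=1+b'/\Delta'\le1+b/\Delta_0$.

By the choice of $s$ and (A.5), we also have $E=\ell\Delta'/n\le C(s+1)\Delta_0/n$. Candidates that are not wide have $E<4\varepsilon/\kappa$. Taking the supremum over accepted candidates proves the lemma. ∎

### A.3. Proof of Theorem 4

Assume (A.4). It suffices to compare $\widehat A$ with an arbitrary $A^*\in\mathcal G$ satisfying $\mathcal R(A^*)\le\mathcal R(\emptyset)$. Put
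$$V=\tau\max\{P_U(A^*),P_U(\widehat A)\}\le\tau.$$
Note that $\tau\asymp\beta$ and $g,\hat g\in[\kappa,1]$. By (2.1), (A.4) and the definition of $\widehat A$,
$$\mathcal R(\widehat A)-\mathcal R(A^*)\le C\varepsilon+C\,|\hat g-g|\,V.\tag{A.8}$$
This proves the theorem if $\beta=0$. Assume $\beta>0$.

We always have $|\hat g-g|\le w/n$. If $n_0=0$, then $n_T\le CL$. The term $s=\lfloor w/8\rfloor$ of (3.5) then gives $\mathcal E\ge c\beta w/n$, and (A.8) suffices. So assume $n_0\ge1$, which implies $n_0\ge cn_T/L$.

Comparison with $\emptyset$ shows that both $A=A^*$ and $A=\widehat A$ satisfy $g\Delta(A)\ge\kappa\tau P_U(A)-C\varepsilon$. For these two sets, the definition of $A_0$ gives
$$g\Delta_0-\tfrac{\kappa\tau}2P_U(A_0)\ \ge\ g\Delta(A)-\tfrac{\kappa\tau}2P_U(A)-C\varepsilon\ \ge\ \tfrac{\kappa\tau}2P_U(A)-C\varepsilon.$$
Therefore
$$V+\tau P_U(A_0)\le C\big(\max\{\Delta_0,0\}+\varepsilon\big).\tag{A.9}$$

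If $\Delta_0\le n\varepsilon/w$, then $V\le Cn\varepsilon/w$, and (A.8) is at most $C\varepsilon$.

Otherwise, Lemma A.1 applies and $\Delta_0>\varepsilon$. By (A.9) and $a\le P_U(A_0)/\kappa$,
$$V\le C\min\{\beta,\Delta_0\},\qquad a/\Delta_0\le C/\beta.$$
Since $\widehat\Delta\ge\Delta_0$ and projection onto $I$ cannot increase the error,
$$|\hat g-g|\le\frac{\varepsilon+\widehat\Delta-\Delta_0}{\Delta_0}.$$
Multiply by $V$ and insert Lemma A.1. Use $V\le C\beta$ for the first entry of each minimum, and $V\le C\Delta_0$ for the other terms. This gives $|\hat g-g|V\le C(\varepsilon+\mathcal E)$. The two failure probabilities add up to at most $\delta$. ∎

## Appendix B. Proof of the Lower Bounds

### B.1. Construction of the Count Distributions

Fix $s,r,\ell,\theta$ as in Theorem 5. Put
$$j_0=m_0+s,\quad j_1=m_1-s,\quad J=\{j_0,\dots,j_1\},\quad v=|J|=w-2s,\quad h=\lfloor(w+1)/3\rfloor.$$
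Then $h\ge w/4\ge2s$ and $h\ge s+1$. In particular $\ell\le c_0h$, and $\theta\le1/2$ for small $c_0$.

For a real number $\mu\in[m_0-1+h,\ m_1+1-h]$, let $\nu'$ be the distribution on $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ with mean $\mu$. We choose $\mu$ below.

Sampling from (3.6) amounts to redrawing each label from $\mathrm{Bernoulli}(\pi)$ with probability $\theta$, and then sampling from $P_\pm$. Hence
$$Q'=\sum_{x=0}^n\lambda_xQ_x,$$
where $\lambda$ is the law of $K-\mathrm{Bin}(K,\theta(1-\pi))+\mathrm{Bin}(n-K,\theta\pi)$ with $K\sim\nu'$. We put $\lambda_x=0$ outside $\{0,\dots,n\}$.

**Basic estimates.** No label changes with probability at least $(1-\theta)^n\ge e^{-2\ell}$. At least $i$ labels change with probability at most $(e\ell/i)^i$.

The upward binomial $U$ satisfies $\mathbb P(U=i+1)\le\frac{2\ell}{i+1}\mathbb P(U=i)$. Conditioning on $K$ and on the downward binomial gives
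$$\lambda_{x+1}\le\frac{2\ell}{x+1-\lceil\mu\rceil}\,\lambda_x\qquad(x\ge\lceil\mu\rceil).\tag{B.1}$$
The mirror inequality holds for $x\le\lfloor\mu\rfloor$. In particular, beyond either end of $W$, each outward step multiplies $\lambda$ by at most $2\ell/h\le\min\{8\ell/w,\,1/4\}$.

**Balancing the two tails.** Define
$$S_+=\sum_{y\ge s+1}\binom{v+y-1}v\lambda_{j_1+y},\qquad S_-=\sum_{y\ge s+1}\binom{v+y-1}v\lambda_{j_0-y}.$$
Consecutive binomial weights have ratio at most $2w/(s+1)$. So consecutive terms have ratio at most $16c_0\le1/2$, and each sum lies between its first term and twice that term. The first terms are $\binom{v+s}v\lambda_{m_1+1}$ and $\binom{v+s}v\lambda_{m_0-1}$.

At $\mu=m_1+1-h$, the point $m_1+1$ is at distance $h$, and $m_0-1$ is at distance at least $2h$. Thus
$$\lambda_{m_1+1}\ge e^{-2\ell}\Big(\frac{\kappa^2\ell}h\Big)^h\ge\Big(\frac{\kappa^2\ell}{2h}\Big)^h,\qquad\lambda_{m_0-1}\le\Big(\frac{e\ell}{2h}\Big)^{2h}.$$
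Their ratio is at least $\big(2\kappa^2/(e^2c_0)\big)^h$, which exceeds $2$ for small $c_0$. So $S_+>S_-$ at this endpoint. The reverse holds at the other endpoint.

By continuity, we can **choose $\mu$ so that $S_+=S_-$**. Then $\lambda_{m_1+1}$ and $\lambda_{m_0-1}$ are within a factor $2$ of each other. At least one of these two points is at distance $D/2$ or more from the support of $\nu'$. Therefore
$$\max\{\lambda_{m_0-1},\lambda_{m_1+1}\}\le2(2e\ell/D)^{D/2}\le2(2e\ell/r)^{r/2}.\tag{B.2}$$

**Moving the tails inside.** Let $B_j$, for $j\in J$, be the Lagrange basis polynomials of degree $v-1$ on $J$. Define
$$\nu_j=\begin{cases}\lambda_j+\sum_{x\notin W}\lambda_xB_j(x),&j\in J,\\ \lambda_j,&j\in W\setminus J,\\ 0,&j\notin W.\end{cases}$$
Then $\sigma=\lambda-\nu$ annihilates all polynomials of degree less than $v$. In particular, $\nu$ has total mass $1$.

If $w$ is even, then $r=v$. If $w$ is odd, then $v$ is odd and $r=v+1$. In this case the degree-$v$ polynomial $\binom{x-j_0}v$ vanishes on $J$, and its sum against $\sigma$ is $S_+-S_-=0$. In both cases,
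$$\sum_x\sigma_x\,x^i=0\qquad(0\le i<r).\tag{B.3}$$

**Nonnegativity.** Let $j\in J$ with $j\ge\lceil\mu\rceil$. The case $j\le\lfloor\mu\rfloor$ is its mirror image. Put $u=j_1-j$. At a point $x$ at distance $y\ge1$ from $J$, on either side, the product formula for $B_j$ gives
$$|B_j(x)|\le\binom{v-1}u\binom{v-1+y}y.$$
For $y\ge s+1$, these weights also have consecutive ratios at most $2w/(s+1)$. Summing both tails, and using $\lambda_{m_0-1}\le2\lambda_{m_1+1}$, gives
$$\sum_{x\notin W}\lambda_x|B_j(x)|\le6\,\lambda_{m_1+1}\,\frac{w^u}{u!}\,\frac{w^{s+1}}{(s+1)!}.$$

Apply (B.1) along the $u+s+1$ steps from $j$ to $m_1+1$. The denominators are the largest $u+s+1$ integers in $[1,M]$, where $M=m_1+1-\lceil\mu\rceil\ge w/4$. Their geometric mean is at least $(M!)^{1/M}\ge M/e$. Hence $\lambda_{m_1+1}\le\lambda_j(8e\ell/w)^{u+s+1}$, and
$$\sum_{x\notin W}\lambda_x|B_j(x)|\le6\lambda_j\,e^{8e\ell}\,\frac{(8e\ell)^{s+1}}{(s+1)!}\le6\lambda_j\big(8e^2c_0\,e^{8ec_0}\big)^{s+1}\le\lambda_j$$
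for small $c_0$. Thus $\nu$ is a probability distribution on $W$.

### B.2. Proof of Theorem 5

**Decomposition.** By (B.3), we can write $\sum_x\sigma_xz^x=(z-1)^r\sum_{j=0}^{n-r}\psi_jz^j$. Consequently,
$$Q'-Q=\sum_{j=0}^{n-r}\psi_jM_j,\qquad M_j=\mathrm{Sym}\big(\Delta^{\otimes r}\otimes P_+^{\otimes j}\otimes P_-^{\otimes(n-r-j)}\big).\tag{B.4}$$
A marginal on $r-1$ positions integrates out at least one factor $\Delta$, which has total mass zero. This proves (i).

**The coefficients.** Expanding $(z-1)^{-r}$ at infinity and at zero gives
$$\psi_j=\sum_{x\ge j+r}\binom{x-j-1}{r-1}\sigma_x=(-1)^r\sum_{x\le j}\binom{j+r-x-1}{r-1}\sigma_x.$$
Use the first formula when $j\ge j_0$ and the second when $j<j_0$. In each case the sum avoids $J$. So only the terms with $x\notin W$ remain, and there $\sigma_x=\lambda_x$. The bound $\binom Ni\le2^N$ and the decay ratio $1/4$ now give
$$|\psi_j|\le2^{D+1}\begin{cases}\lambda_{\max\{j+r,\ m_1+1\}},&j\ge j_0,\\ \lambda_{\min\{j,\ m_0-1\}},&j<j_0.\end{cases}\tag{B.5}$$

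**The measures $M_j$.** For a signed measure $M$, write $\|M\|_P^2=\int(dM/dP)^2\,dP$. Let $f_\pm=d\Delta/dP_\pm$. These functions satisfy $P_\pm f_\pm=0$ and $P_\pm f_\pm^2\le\rho$.

Fix $x=j+i$ with $0\le i\le r$. Relative to $P_+^{\otimes x}\otimes P_-^{\otimes(n-x)}$, consider the signed measure with density
$$\frac{\mathsf e_i\big(f_+(X_1),\dots,f_+(X_x)\big)}{\binom xi}\cdot\frac{\mathsf e_{r-i}\big(f_-(X_{x+1}),\dots,f_-(X_n)\big)}{\binom{n-x}{r-i}}.$$
Its symmetrization is $M_j$, and its monomials are orthogonal. By Jensen's inequality, symmetrizing both measures cannot increase the norm. Therefore
$$\|M_j\|_{Q_x}^2\le\frac{\rho^r}{\binom xi\binom{n-x}{r-i}}.$$

Put $G=(r\rho/(\kappa n))^{r/2}$. By (A1) and $\binom Ni\ge(N/i)^i$, the right side is at most $G^2$ in each of three cases: $x\in W$, or $x=j+r>m_1$, or $x=j<m_0$. Since $Q'\ge\lambda_xQ_x$, in these cases
$$\|M_j\|_{Q'}\le G/\sqrt{\lambda_x}.\tag{B.6}$$

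**Summation.** Let $x_*$ be a point with $\nu'_{x_*}\ge1/2$, so that $\lambda_{x_*}\ge e^{-2\ell}/2$. We split $\sum_j|\psi_j|\,\|M_j\|_{Q'}$ into three ranges.

- For $x_*-r\le j\le x_*$, use (B.6) with $x=x_*$. By (B.2) and (B.5), these terms contribute at most $C^DG\,(2e\ell/r)^{r/2}$.
- For $j>x_*$, we have $j\ge j_0$. Also $j+r\ge m_0+h+w-2s>m_1$. Use (B.6) with $x=j+r$. By (B.5), these terms contribute at most
$$2^{D+1}G\sum_{x>x_*+r}\sqrt{\lambda_x}\le2^{D+2}G\,(e\ell/r)^{r/2}.$$
Here the first point of the sum is at distance at least $r$ from the support of $\nu'$, and the square roots decay with ratio at most $1/2$.
- For $j<x_*-r$, we have $j<m_0$. Taking $x=j$ gives the same bound.

By (B.4) and the triangle inequality,
$$\chi^2(Q\|Q')=\|Q-Q'\|_{Q'}^2\le(C\ell\rho/n)^r.\qquad∎$$

### B.3. Proof of Theorem 6

We use standard testing inequalities [15, Chapter 2]. First, $\mathrm{KL}\le\chi^2$. Second, the two error probabilities of any test between two laws sum to at least
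$$\max\big\{1-\sqrt{\mathrm{KL}/2},\ \tfrac12e^{-\mathrm{KL}}\big\}.$$
In particular, if $\mathrm{KL}\le L/4$, then one error probability is at least $\delta^{1/4}/4>\delta$. It suffices to prove the two terms of the lower bound separately.

**The term $\mathcal E$.** Assume $\beta>0$. Fix $s\le w/8$, and take $r,\ell,\theta,\nu,\nu'$ from Theorem 5. Let $u_0,u_1$ be two points shattered by $\mathcal G$. For $0<q\le\kappa/2$, put
$$\Delta_1=\frac{\tau q}{1-\theta/2},\qquad P_+(u_1)=q+(1-\pi)\Delta_1,\qquad P_-(u_1)=q-\pi\Delta_1,$$
with the remaining mass at $u_0$. Then $P_U(u_1)=q$.

Since $\pi\tau\le1/2$ and $\theta\le1/2$, we have $P_-(u_1)\ge q/3$. Also $P_+(u_1)\le q/\pi\le1/2$. Both $\chi^2$ divergences between $P_+$ and $P_-$ are therefore at most $\rho=6\Delta_1^2/q\le C\beta^2q$.

Define $P'_\pm$ by (3.6). Then
$$\Delta_1-\tau q=\tau q-(1-\theta)\Delta_1\ge\tau q\theta/2.$$
By (2.1), the Bayes label of $u_1$ is positive under $P_\pm$ and negative under $P'_\pm$. In both models $\mathcal G$ attains the Bayes risk. A wrong label at $u_1$ thus costs excess risk at least $\beta q\theta/2$.

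Draw the counts i.i.d. from $\nu$ in the first model and from $\nu'$ in the second. The pool distribution is the same in both. Choose
$$q=\min\Big\{\frac\kappa2,\ \frac{c\,n}{\ell\beta^2}\Big(\frac L{n_T}\Big)^{1/r}\Big\}.$$
For small $c$, Theorem 5(ii) bounds the KL divergence between the two samples by $L/4$. So in one of the models, with probability greater than $\delta$, the excess risk is at least
$$\frac{\beta q\theta}2\ge c\min\Big\{\frac{\beta(s+1)}n,\ \frac1\beta\Big(\frac L{n_T}\Big)^{1/(D-2s)}\Big\}.$$
By averaging, the same holds for some deterministic count sequence in $W$.

It remains to cover the terms of (3.5) with $s>w/8$. Each is at most $8$ times the term at $s_0=\lfloor w/8\rfloor$. Indeed, $s+1\le w\le8(s_0+1)$. If $L\le n_T$, the second entry of the minimum decreases in $s$. If $L>n_T$, the first entry is always the smaller one. Hence $\mathfrak M\ge c\,\mathcal E$.

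**The square-root term.** This is the usual hypercube argument. Fix all counts at $m_0$ and reveal all labels to the learner. Let $u_0,\dots,u_{d'}$ be shattered, where $d'=d-1$. For $\omega\in\{\pm1\}^{d'}$ and $0<t\le1/2$, put
$$P_+(u_i)=\frac{1+t\omega_i}{2d'},\qquad P_-(u_i)=\frac\pi{1-\pi}\cdot\frac{1-t\omega_i}{2d'}\qquad(1\le i\le d').$$
The remaining mass, which is at least $1/4$, goes to $u_0$.

The distribution $P_U$ does not depend on $\omega$. The Bayes label at $u_i$ is $\omega_i$, and an error there costs $\pi t/d'$. Changing $i$ signs changes each class-conditional by at most $8it^2/d'$ in $\chi^2$. It therefore changes the labeled sample by at most $8nn_T\,it^2/d'$ in KL.

First take $t^2=\min\{1/4,\ d'/(16nn_T)\}$ and a uniformly random $\omega$. Each sign is missed with probability at least $1/4$. So at least $d'/8$ signs are missed with probability at least $1/7>\delta$. This gives $\mathfrak M\ge\pi t/8$.

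Next take $t^2=\min\{1/4,\ L/(32nn_T)\}$, and compare the all-plus and all-minus vectors. Their KL divergence is at most $L/4$. Under one of them, at least half of the signs are missed with probability greater than $\delta$. This gives $\mathfrak M\ge\pi t/2$.

Together, the two choices yield $\mathfrak M\ge c\min\{1,\sqrt{(d+L)/(nn_T)}\}$. ∎

## References

[1] M. Zhang, J. Li, C. Hua, Y. Yang. Learning from N-tuple data with M positive instances: Unbiased risk estimation and theoretical guarantees. arXiv:2510.18406, 2025.

[2] N. Lu, G. Niu, A. K. Menon, M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. ICLR, 2019.

[3] A. K. Menon, B. van Rooyen, C. S. Ong, R. C. Williamson. Learning from corrupted binary labels via class-probability estimation. ICML, 2015.

[4] C. Scott, G. Blanchard, G. Handy. Classification with asymmetric label noise: Consistency and maximal denoising. COLT, 2013.

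[5] C. Scott, J. Zhang. Learning from label proportions: A mutual contamination framework. NeurIPS, 2020.

[6] R. Busa-Fekete et al. Nearly optimal sample complexity for learning with label proportions. arXiv:2505.05355, 2025.

[7] T. Ma, W. Wang, Y. Zhang, D.-D. Wu, T. Ishida, G. Niu, M. Sugiyama. Rethinking learning from label proportions via moment matching. arXiv:2610.21262, 2026.

[8] D. A. B. Oliveira, Y. F. Saporito. Class-conditional coverage from label proportions: PAC calibration without instance labels. arXiv:2612.06183, 2026.

[9] R. A. Vandermeulen, C. D. Scott. An operator theoretic approach to nonparametric mixture models. Annals of Statistics 47, 2019.

[10] B. G. Lindsay. Moment matrices: Applications in mixtures. Annals of Statistics 17, 1989.

[11] D. Gale. Neighborly and cyclic polytopes. Proceedings of Symposia in Pure Mathematics 7, 1963.

[12] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics 48, 2020.

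[13] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[14] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[15] A. B. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.
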